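# Balanced Index Voting: A Polynomial-Time Algorithm for Joint Sparsity Pattern Recovery with Random Signs and Arbitrarily Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each node of a sensor network observes one sparse vector through its own $M\times N$ dictionary, in Gaussian noise of known level. The vectors are supported on a common set of $K$ indices. Their magnitudes are arbitrary, and their signs are pairwise uncorrelated and independent across nodes. We introduce balanced index voting (BIV), a polynomial-time algorithm that exchanges only index lists and needs no restricted isometry, incoherence or randomness of the dictionaries. BIV recovers the support if, for each active index, a known fraction of the nodes separates its contribution from the span of any $K$ other columns by a known margin. The number of nodes required is polynomial in the dimensions, the inverse fraction and the inverse margin. Without noise, $K+1$ measurements per node therefore suffice for all dictionaries in general position, with a number of nodes that does not depend on their conditioning. A generalized algorithm needs only that the network as a whole provide the separation, against sets larger than $K$ by a logarithmic factor. We prove that this factor cannot be removed, in general, by one-pass protocols with short messages and polynomially many nodes. Finally, with no condition on the dictionaries, polynomially many nodes attain an average prediction error within a factor $1+\varepsilon$ of the known-support benchmark $K\sigma^2$.

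## I. INTRODUCTION

Sparse signals are determined by few linear measurements, but the standard efficient methods for finding them require a well-conditioned dictionary [2]. A sensor network has little control over this requirement. Its dictionaries are dictated by propagation and geometry, they differ from node to node, and they become highly coherent when the grid of candidate locations is fine.

We study the model of Li, Wimalajeewa and Varshney [1] over the real numbers. Node $q\in\{1,\dots,Q\}$ holds an $M\times N$ dictionary $\mathbf A_q$, unknown to the other nodes, and the vector

$$\mathbf y_q=\mathbf A_q\mathbf x_q+\mathbf e_q,\qquad \mathbf x_q(j)=s_{qj}m_{qj},\qquad \mathbf e_q\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).\tag{1}$$

The unknown magnitudes $m_{qj}\ge0$ vanish outside a set $T$ with $|T|=K<N$. The set $T$, the magnitudes and the dictionaries are arbitrary, and are fixed before the signs and the noise are drawn. The signs $s_{qj}\in\{\pm1\}$ satisfy $E(s_{qi}s_{qj})=0$ for $i\ne j$. The $Q$ sign vectors and the $Q$ noise vectors are mutually independent. Independent symmetric coefficients, such as Gaussian ones, are covered by conditioning on their magnitudes. The nodes know $K$, $\sigma$ and a bound $X\ge\max_q\|\mathbf x_q\|$, which affects only the running time, and only logarithmically. Their task is to find $T$.

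For a *common* dictionary, the noiseless problem has a classical solution. MUSIC finds $T$ in polynomial time if the coefficient vectors span $K$ dimensions and every $K+1$ columns are linearly independent [3], [4]. It works because all the measurement vectors lie in one subspace. With different dictionaries there is no such subspace, and the available guarantees for efficient algorithms need much more. They assume random dictionaries [5], [6], incoherence on average over the nodes [7], or restricted eigenvalues [8].

Decentralized methods reduce communication by exchanging selected indices [1], [9]–[11]. The guarantees in [10] and [11] assume incoherent dictionaries and well-conditioned Gaussian dictionaries, respectively. The analysis of decentralized and collaborative subspace pursuit (DCSP) in [1] assumes the restricted isometry bound $\delta_{3K}\le0.206$, which forces $M$ to be at least of order $K\ln(N/K)$ [2]. It also postulates that wrong votes are uniformly distributed, which a fixed dictionary need not ensure.

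For a single measurement vector, recent algorithms handle designs with a few approximate dependencies [12], or arbitrary designs with a uniformly random support [13]. In the worst case, under a small-set expansion hypothesis, the output sparsity of an efficient sparse least-squares algorithm must grow almost linearly with the restricted condition number [14].

This paper shows that a network with uncorrelated signs can dispense with conditioning assumptions. We prove the following for model (1).

1. Polynomially many nodes recover $T$ in polynomial time if each active index is separated from every $K$ other columns at a fraction of the nodes. The margin and the fraction must be known, and may be inverse polynomial (Theorem 1). Without noise, this gives the MUSIC condition for different dictionaries (Corollary 1).
2. For all dictionaries, polynomially many nodes achieve an average prediction error of $(1+\varepsilon)K\sigma^2$ (Theorem 2).
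3. The separating nodes may depend on the competing set, provided that competing sets larger by a logarithmic factor are excluded (Theorem 3). No node then needs to identify any part of $T$ by itself.
4. That factor is necessary, up to a constant, for one-pass protocols with short messages and polynomially many nodes. This holds already for $M=1$ and a separating fraction $1/N$ (Theorem 4).

To our knowledge, these are the first polynomial-time guarantees for worst-case supports and node-dependent dictionaries that need no bound on coherence or condition number.

Several ingredients are borrowed. The balancing step is a regularized form of the transforms of Tyler [15] and Forster [16], the latter of which Hardt and Moitra [17] applied to robust subspace recovery. Its covariance model is that of sparse Bayesian learning [18]. The treatment of votes follows multiplicative reweighting for hitting sets [19]. We also use a determinantal identity from [20] and ridge leverage sampling [21]. The converse adapts the hardness of learning parities from short messages [22], using a Fourier argument in the manner of [23]. The new element is a voting rule whose noise is unbiased and whose signal favors $T$, for every dictionary and every state of the tally.

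Section II presents BIV and Section III analyzes it. Section IV treats the generalized algorithm, Section V gives the converse results, and Section VI concludes.

*Notations*: $\mathbf a_{qj}$ is the $j$-th column of $\mathbf A_q$, and $\mathbf A_q(S)$ is the submatrix with columns in $S$. The distance from $\mathbf a_{qj}$ to the span of $\mathbf A_q(S)$ is $\mathrm{dist}_q(j,S)$. We omit $q$ when one node is under discussion. The Euclidean norm is $\|\cdot\|$, and $(t)_+=\max(t,0)$. The letter $C$ denotes absolute constants. Running times count real arithmetic operations, elementary functions and random draws.

## II. ALGORITHM DESCRIPTION

Replacing $(\mathbf y_q,\mathbf A_q,\mathbf x_q)$ by $(\mathbf y_q/\sigma,\,X\mathbf A_q/\sigma,\,\mathbf x_q/X)$, we assume in the algorithms and proofs that $\sigma=1$ and $\|\mathbf x_q\|\le1$.

The network is connected and has shared randomness. Nodes vote one after another, each at most once. A ballot contains at most $\ell$ indices and is relayed along a spanning tree. The length $\ell\in\{1,\dots,N\}$ is a design choice, and $\ell=K$ gives the message length of DCSP. The other parameters are $\varepsilon,\beta\in(0,1]$ and $0<\tau\le\min(K,M)$. Set

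$$W=(1+\varepsilon)K,\qquad \eta=\frac{\varepsilon}{16},\qquad \theta=\frac{\varepsilon\beta\tau}{24K}.\tag{2}$$

In place of a $K$-element support estimate, BIV keeps positive weights $w_j$ with sum $W$. A node chooses local scales $\rho_j>0$ and forms

$$\boldsymbol\Sigma=\mathbf I+\sum_{j=1}^N w_j\rho_j\mathbf a_j\mathbf a_j^\top,\qquad d_j=\mathbf a_j^\top\boldsymbol\Sigma^{-1}\mathbf a_j.\tag{3}$$

Step 2 of Algorithm 1 adjusts the scales so that column $j$ occupies at most $w_j$ degrees of freedom, and nearly that many if possible. Step 3 adds an artificial signal that makes the whitened noise isotropic. Step 4 votes according to squared correlation.

---

**Algorithm 1 The BIV algorithm at the $q$-th node**

Input: $\mathbf y$, $\mathbf A$, and the number $c_j$ of earlier votes for each index $j$.

Initialization:

1) Set $w_j=W(1+\theta)^{c_j}/\sum_i(1+\theta)^{c_i}$ and $\rho_j=1/(1+\|\mathbf a_j\|^2)$.

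Iteration:

2) While some $j$ has $\rho_jd_j<1/(1+\eta)$ and $\rho_j<4/(\eta\theta)$, multiply this $\rho_j$ by $1+\eta$ and update (3).

Voting:

3) Draw independent standard Gaussians $g_0,\dots,g_N$, and form the following vectors in $\mathbb R^{M+1}$:
$$\mathbf u_j=\Big(\sqrt{\rho_j}\,\boldsymbol\Sigma^{-1/2}\mathbf a_j,\ \sqrt{1-\rho_jd_j}\Big),\qquad \mathbf z=\Big(\boldsymbol\Sigma^{-1/2}\big(\mathbf y+\textstyle\sum_{j=1}^N\sqrt{w_j\rho_j}\,g_j\mathbf a_j\big),\ g_0\Big).$$

4) Draw a uniformly random set of $\ell$ indices. Put each of its elements $j$ into $\Omega$ with probability $(\mathbf u_j^\top\mathbf z)^2/\|\mathbf z\|^2$.

Output: The ballot $\Omega$.

---

Initially $\rho_jd_j\le1$ for every $j$. Step 2 preserves this, because increasing $\boldsymbol\Sigma$ cannot increase any $d_j$. Hence the $\mathbf u_j$ are well-defined unit vectors. When Step 2 ends,

$$d_j\le\frac1{\rho_j}\le(1+\eta)d_j+\frac{\eta\theta}{4}\quad\text{for all }j,\qquad \mathrm{tr}(\mathbf I-\boldsymbol\Sigma^{-1})=\sum_jw_j\rho_jd_j\le W.\tag{4}$$

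## III. PERFORMANCE ANALYSIS OF BIV

Our recovery conditions say that the contribution of an active column cannot be imitated by a few other columns.

***Definition 1*** Let $\nu>0$ and $0<f\le1$. Node $q$ *separates* $j$ from $S$ if $m_{qj}^2\,\mathrm{dist}_q(j,S)^2\ge\nu\sigma^2$.

- The network is *jointly $(k,\nu,f)$-resolving* if, for every $j\in T$ and every $S\not\ni j$ with $|S|\le k$, at least $fQ$ nodes separate $j$ from $S$.
- It is *locally $(k,\nu,f)$-resolving* if, for every $j\in T$, there is a set $G_j$ of at least $fQ$ nodes, each of which separates $j$ from all such $S$.

Both properties survive a decrease of $\nu$, so **we always take $\nu\le\min(K,M)$**. The recovery algorithms know $\nu$ and $f$, but not which nodes are the separating ones.

### *A. Convergence of BIV*

This subsection makes no assumption on the dictionaries. We measure the signal energy that the current weights leave unexplained at a node by

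$$U=\sum_{j\in T}m_j^2d_j,\tag{5}$$

evaluated after Step 2. It does not depend on that node's signs or noise.

***Lemma 1*** Let $\mathbf z\sim\mathcal N(\mathbf v,\mathbf I_{M+1})$ and $b=\|\mathbf v\|^2$. There is an increasing function $\kappa$, with values in $[0,1]$, such that

$$E\,\frac{\mathbf z\mathbf z^\top}{\|\mathbf z\|^2}=\kappa(b)\frac{\mathbf v\mathbf v^\top}{b}+\frac{1-\kappa(b)}{M+1}\mathbf I,\qquad \frac{b}{b+M+3}\le\kappa(b)\le\frac b{M+3}.\tag{6}$$

Terms multiplied by $\kappa(0)=0$ are read as zero.

***Proof*:** The expectation has trace one and is invariant under orthogonal maps that fix $\mathbf v$, so it has the stated form for some $\kappa(b)$. Take a unit vector $\mathbf u\perp\mathbf v$. The variable $\|\mathbf z\|^2-(\mathbf u^\top\mathbf z)^2$ is noncentral chi-square and independent of $\mathbf u^\top\mathbf z$. It is therefore a mixture of central chi-squares with $M+2J$ degrees of freedom, where $J$ is Poisson with mean $b/2$. Given $J$, symmetry shows that $(\mathbf u^\top\mathbf z)^2/\|\mathbf z\|^2$ has mean $1/(M+1+2J)$. Thus

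$$\kappa(b)=E\,\frac{2J}{M+1+2J}=b\,E\,\frac1{M+3+2J}.$$

The first expression lies in $[0,1]$ and increases with $b$. The second gives the upper bound directly and the lower bound by Jensen's inequality. ■

***Proposition 1*** Let $n$ distinct nodes run Algorithm 1 from an empty tally, in an order independent of the signs and noise. Let $U_t$ be the value of (5) at the $t$-th node. If

$$n\ge576\,\frac N\ell\,\frac{(M+1)K^2\ln N}{(\varepsilon\beta\tau)^2},\tag{7}$$

then $\frac1n\sum_{t=1}^nE\min(1,U_t/\tau)\le\beta$.

***Proof*:** Condition on the order and on all earlier ballots, and consider the next node.

*1) Distribution of the ballot.* Put $\mathbf v=(\boldsymbol\Sigma^{-1/2}\mathbf A\mathbf x,0)$ and $b=\|\mathbf v\|^2$. The signs are uncorrelated, so $Eb=U$. The true noise and the artificial signal have total covariance $\boldsymbol\Sigma$. Given $\mathbf x$, we thus have $\mathbf z\sim\mathcal N(\mathbf v,\mathbf I)$, and Lemma 1 gives

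$$\Pr(j\in\Omega\mid\mathbf x)=\frac\ell N\left[\kappa(b)\frac{(\mathbf u_j^\top\mathbf v)^2}{b}+\frac{1-\kappa(b)}{M+1}\right].\tag{8}$$

The second term is the same for all indices. For the first term we have

$$\sum_{j=1}^Nw_j(\mathbf u_j^\top\mathbf v)^2\le b,\qquad \sum_{j\in T}(\mathbf u_j^\top\mathbf v)^2\ge\frac{b^2}{V},\qquad\text{where } V=\sum_{j\in T}\frac{m_j^2}{\rho_j}.\tag{9}$$

The first inequality holds because $\boldsymbol\Sigma^{-1/2}(\boldsymbol\Sigma-\mathbf I)\boldsymbol\Sigma^{-1/2}\preceq\mathbf I$. The second is the Cauchy–Schwarz inequality applied to $b=\sum_{j\in T}\mathbf x(j)\rho_j^{-1/2}\,\mathbf u_j^\top\mathbf v$. If $V=0$, then $b=0$ and the first term of (8) is absent. By (4) and $\|\mathbf x\|\le1$,

$$V\le(1+\eta)U+\eta\theta/4.\tag{10}$$

*2) Drift of a potential.* Let $\Phi=\sum_{j\in T}\ln(w_j/W)$, and write $w(\Omega)=\sum_{j\in\Omega}w_j$. The ballot changes $\Phi$ by

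$$\Delta\Phi=|\Omega\cap T|\ln(1+\theta)-K\ln\Big(1+\frac{\theta w(\Omega)}W\Big)\ge\theta\left[\Big(1-\frac\theta2\Big)|\Omega\cap T|-\frac{w(\Omega)}{1+\varepsilon}\right].$$

Substituting (8) and (9), and using $W/(1+\varepsilon)=K$, gives

$$E\Delta\Phi\ge\frac{\theta\ell}N\left[\Psi-\frac{\theta K}{2(M+1)}\right],\qquad \Psi=E\left[\kappa(b)\left(\Big(1-\frac\theta2\Big)\frac bV-\frac1{1+\varepsilon}\right)\right].\tag{11}$$

We claim that

$$\Psi\ge\frac\varepsilon4\cdot\frac U{U+M+3}-\frac{\theta}{2(M+1)}.\tag{12}$$

If $U<\theta/4$, then (6) gives $\Psi\ge-U/(M+3)\ge-\theta/(4(M+1))$. The first term on the right of (12) is at most $\theta/(4(M+1))$, so (12) holds.

If $U\ge\theta/4$, then $V\le(1+2\eta)U$ by (10). Since $\kappa$ is increasing, Chebyshev's association inequality gives $E\kappa(b)\le E[b\kappa(b)]/U$. Hence

$$\Psi\ge\left(\frac{1-\theta/2}{1+2\eta}-\frac1{1+\varepsilon}\right)\frac{E[b\kappa(b)]}U.$$

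As $\theta\le\varepsilon/24$, the factor in parentheses is at least $(1-\varepsilon/4)-(1-\varepsilon/2)=\varepsilon/4$. By (6) and the convexity of $b^2/(b+M+3)$, we have $E[b\kappa(b)]\ge U^2/(U+M+3)$. This proves (12).

*3) Summation.* Since $\tau\le M$, we have $U/(U+M+3)\ge\min(U,\tau)/(3(M+1))$. Combining (2), (11) and (12),

$$E\Delta\Phi\ge\frac{\theta\ell}{N(M+1)}\left[\frac{\varepsilon\min(U,\tau)}{12}-\theta K\right]=\frac{\theta\ell\varepsilon\tau}{12N(M+1)}\left[\min\Big(1,\frac U\tau\Big)-\frac\beta2\right].$$

The potential starts at $-K\ln N$ and is never positive. Summing over the $n$ nodes yields

$$\frac1n\sum_{t=1}^nE\min(1,U_t/\tau)\le\frac\beta2+\frac{288\,N(M+1)K^2\ln N}{n\ell\varepsilon^2\beta\tau^2}\le\beta.\qquad■$$

### *B. Recovery with $K+1$ measurements per node*

The next lemma shows that a separated index of small weight leaves energy unexplained. No condition number appears in it.

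***Lemma 2*** Let $k$ be an integer with $W\le k+\frac12$. After Step 2, every index $j$ satisfies

$$d_j\ge\frac{(1-w_j)_+}{13}\ \min_{S\not\ni j,\ |S|\le k}\mathrm{dist}(j,S)^2.$$

***Proof*:** Write $\gamma_i=w_i\rho_i$, $\boldsymbol\Sigma_j=\boldsymbol\Sigma-\gamma_j\mathbf a_j\mathbf a_j^\top$ and $h=\mathbf a_j^\top\boldsymbol\Sigma_j^{-1}\mathbf a_j$. The Sherman–Morrison formula and (4) give $d_j=(1-\gamma_jd_j)h\ge(1-w_j)_+h$.

Let $\mu(S)=\det(\mathbf A(S)^\top\mathbf A(S))\prod_{i\in S}\gamma_i$, with $\mu(\varnothing)=1$. Expansion in principal minors gives

$$\det\boldsymbol\Sigma=\sum_S\mu(S),\qquad \det\big(\mathbf I+t(\boldsymbol\Sigma_j-\mathbf I)\big)=\sum_{S\not\ni j}t^{|S|}\mu(S).\tag{13}$$

Draw $S\not\ni j$ with probability $\mu(S)/\det\boldsymbol\Sigma_j$. We have $\mu(S\cup\{j\})=\gamma_j\mu(S)\,\mathrm{dist}(j,S)^2$ and $\det\boldsymbol\Sigma=(1+\gamma_jh)\det\boldsymbol\Sigma_j$. These give the identity $h=E\,\mathrm{dist}(j,S)^2$ (cf. [20]).

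Factoring the second determinant in (13) over its eigenvalues shows that $|S|$ is distributed as a sum of independent Bernoulli variables. Its mean is $\mathrm{tr}(\mathbf I-\boldsymbol\Sigma_j^{-1})\le\mathrm{tr}(\mathbf I-\boldsymbol\Sigma^{-1})\le k+\frac12$. Feige's inequality [24] states that a sum $Z$ of independent nonnegative variables, each of mean at most one, satisfies $\Pr(Z<EZ+c)\ge\min\{c/(1+c),1/13\}$ for every $c>0$. Taking $c=1/2$ gives $\Pr(|S|\le k)\ge1/13$, and the lemma follows. ■

For support recovery we set

$$\tau=\nu/52,\qquad\beta=f/32,\tag{14}$$

and let $n$ be the least integer satisfying (7). A *trial with list size $r$* starts from an empty tally. It runs Algorithm 1 at $n$ nodes, each drawn uniformly from those not yet used. It then draws $t$ uniformly from $\{1,\dots,n\}$ and returns the list $L$ of the $r$ indices with the most votes in the first $t-1$ ballots. Ties go to the smaller index.

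***Theorem 1*** Let the network be locally $(K,\nu,f)$-resolving, let $0<\delta\le1/2$, and suppose that

$$Q\ge C\,\frac N\ell\,\frac{MK^4}{\nu^2f^3}\,\ln N\,\ln\frac1\delta.\tag{15}$$

Run $R=\lceil18\ln(1/\delta)\rceil$ trials with $\varepsilon=1/(2K)$ and $r=K$. With probability at least $1-\delta$, more than half of them return $T$.

***Proof*:** By (15), all the trials together use at most $fQ/2$ nodes. Given any past, the next node therefore belongs to any specified set of at least $fQ$ nodes with probability at least $f/2$.

Consider the weights before step $t$ of a trial. Their sum is $W=K+\frac12$. Put $H=\sum_{j\in T}(1-w_j)_+$. If $H<1/4$, every weight in $T$ exceeds $3/4$, while the weights outside $T$ sum to less than $3/4$. In that case $L=T$. Thus $T\not\subseteq L$ implies $H\ge1/4$.

Suppose that $H\ge1/4$, and let $q$ be the $t$-th node. Lemma 2 and (14) give

$$\frac{U_t}\tau\ge4\sum_{j\in T:\ q\in G_j}(1-w_j)_+\ge\frac1H\sum_{j\in T:\ q\in G_j}(1-w_j)_+.\tag{16}$$

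The last expression is at most one, and its conditional mean is at least $f/2$. Proposition 1 now gives $\Pr(T\not\subseteq L)\le2\beta/f<1/4$.

Each trial thus succeeds with probability at least $2/3$, conditionally on the earlier trials. By the Azuma–Hoeffding inequality, at most half of them succeed with probability at most $e^{-R/18}\le\delta$. ■

***Corollary 1*** Suppose that there is no noise, that every $K+1$ columns of each $\mathbf A_q$ are linearly independent, and that $m_{qj}>0$ for all $q$ and all $j\in T$. Given a positive lower bound $\Delta$ on all $m_{qj}^2\mathrm{dist}_q(j,S)^2$ with $j\in T$, $j\notin S$ and $|S|\le K$, BIV recovers $T$ with probability at least $1-\delta$ whenever

$$Q\ge C\,(N/\ell)\,MK^2\ln N\,\ln(1/\delta).$$

***Proof*:** Each node adds Gaussian noise of variance $\sigma^2=\Delta/K$. Apply Theorem 1 with $\nu=K$ and $f=1$. ■

The bound $\Delta$ affects only the running time, through $\ln(1/\Delta)$; see Section III-D. For rational dictionaries and magnitudes, Cramer's rule provides a valid $\Delta$ with $\ln(1/\Delta)$ polynomial in their bit length. For $M=K+1$ and fixed $\delta$, the corollary requires $O(K^3\ln N)$ nodes sending $N$ bits each, or $O(NK^2\ln N)$ nodes sending at most $K$ indices each.

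### *C. Estimation without conditions on the dictionaries*

Least squares on the true support has prediction error $K\sigma^2$ when $\mathbf A_q(T)$ has full column rank. BIV approaches this value even if $T$ cannot be identified. For $M\le K$, ordinary least squares already has error at most $K\sigma^2$.

***Theorem 2*** Let $M\ge K$ and $0<\varepsilon\le1$. Let the dictionaries be arbitrary, and suppose that

$$Q\ge C\,\frac N\ell\,\frac{(M+\ln(1/\varepsilon))^3}{\varepsilon^6K^2}\,\ln N.$$

In one pass of BIV, in any fixed order, the nodes can compute estimates in polynomial time that satisfy

$$\frac1Q\sum_{q=1}^QE\|\mathbf A_q(\hat{\mathbf x}_q-\mathbf x_q)\|^2\le(1+8\varepsilon)K\sigma^2.$$

***Proof*:** Put $B=\sqrt M+\sqrt{2\ln(2/\varepsilon^2)}$, $\tau=\varepsilon K$ and $\beta=\varepsilon K/(4B^2)$. Then $n=Q$ satisfies (7). Each node computes $\tilde{\mathbf y}=(\mathbf I-\boldsymbol\Sigma^{-1})\mathbf y$. Its error is $(\mathbf I-\boldsymbol\Sigma^{-1})\mathbf e-\boldsymbol\Sigma^{-1}\mathbf A\mathbf x$. Since $\mathbf 0\preceq\boldsymbol\Sigma^{-1}\preceq\mathbf I$, (4) shows that, given the earlier ballots,

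$$E\|\tilde{\mathbf y}-\mathbf A\mathbf x\|^2\le W+U.$$

The node projects $\tilde{\mathbf y}$ onto the ball of radius $B$ around $\mathbf y$, and then onto the range of $\mathbf A$. Call the result $\mathbf A\hat{\mathbf x}$. Projections onto convex sets are contractions, so

$$\|\mathbf A(\hat{\mathbf x}-\mathbf x)\|\le\min(\|\tilde{\mathbf y}-\mathbf A\mathbf x\|,2B)+(\|\mathbf e\|-B)_+.$$

By Proposition 1, the expected fraction of nodes with $U>\tau$ is at most $\beta$. Averaged over the nodes, the first term therefore has mean square at most $W+\tau+4B^2\beta=(1+3\varepsilon)K$. The Gaussian bound $\Pr(\|\mathbf e\|>\sqrt M+s)\le e^{-s^2/2}$ shows that the second has mean square at most $\varepsilon^2$. By Minkowski's inequality, the average error is at most $(\sqrt{(1+3\varepsilon)K}+\varepsilon)^2\le(1+8\varepsilon)K$. ■

### *D. Communication overhead and running time of BIV*

No measurement and no dictionary entry leaves a node. A ballot takes $O(\min(N,\ell\ln N))$ bits and crosses each link of the spanning tree once. Shortening the ballots increases our bounds on the number of nodes in proportion.

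In the original units, Step 2 makes

$$O\left(\frac N\eta\,\ln\frac{4\,(1+X^2\max_j\|\mathbf a_j\|^2/\sigma^2)}{\eta\theta}\right)$$

updates. Each update, and each of the remaining steps, takes time polynomial in $M$ and $N$. The dynamic range of the data therefore enters only through its logarithm.

## IV. GENERALIZED BIV ALGORITHM FOR JOINT SPARSITY PATTERN RECOVERY

Theorem 1 asks individual nodes to separate an active index from all competing sets. A node with few measurements and a limited field of view may exclude only some of them. Generalized BIV (GBIV) combines such partial evidence. It uses a BIV trial to produce a longer list, which further nodes then prune.

---

**Algorithm 2 One trial of the GBIV algorithm**

Input: $K$, $k$, $\nu$, $f$.

Initialization:

1) Run a BIV trial with $\varepsilon=1/2$, parameters (14) and list size $\min(k+1,N)$. Let $L$ be its list. Set $\zeta=f\min(1,\nu)/16$.

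Iteration: at each of $n'=\lceil2\zeta^{-2}\ln(12N)\rceil$ nodes, drawn uniformly from those not yet used

2) For each $j\in L$, project $\mathbf a_j$ onto the orthogonal complement of the span of $\mathbf A(L\setminus\{j\})$. Let $\xi_j$ be the inner product of $\mathbf y$ with the normalized result. If the result is zero, draw $\xi_j\sim\mathcal N(0,1)$ instead.

3) Vote for $j$ with probability $1-\exp(-\xi_j^2)$, and send these $|L|$ bits.

Output: The $K$ indices of $L$ with the most votes in Step 3.

---

***Theorem 3*** Suppose that one of the following holds:

(i) the network is locally $(k,\nu,f)$-resolving with $k=2K-1$;

(ii) the network is jointly $(k,\nu,f)$-resolving with $k=\lceil48K\ln(8M/f)\rceil$.

Let $0<\delta\le1/2$, and suppose that

$$Q\ge C\,\frac N\ell\,\frac{MK^2}{\nu^2f^3}\,\ln N\,\ln\frac1\delta.\tag{17}$$

Then, with probability at least $1-\delta$, more than half of $\lceil18\ln(1/\delta)\rceil$ GBIV trials return $T$.

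***Proof*:** Since $\nu\le K$, we have $n'=O(n)$. By (17), at most $fQ/2$ nodes are used in total, as in Theorem 1. Here $W=3K/2$.

*1) The list contains $T$ with probability at least $3/4$.* Consider the weights before step $t$, and suppose that some $j\in T$ is missing from $L$. Then $w_j\le W/(k+2)$.

In case (i), this gives $w_j<3/4$, and so $H\ge1/4$. Also $W\le k+\frac12$. Thus (16) applies, and $\Pr(T\not\subseteq L)\le2\beta/f<1/4$.

In case (ii), put $\alpha=8\ln(8M/f)$. Then $k\ge4\alpha W$ and $w_j\le1/(4\alpha)$. For the analysis only, form a set $S$ by including each index $i$ independently with probability $p_i=\min(1,\alpha w_i)$. Given the past, this set is independent of the $t$-th node $q$. We have $\Pr(j\in S)\le1/4$ and, by Markov's inequality, $\Pr(|S|>k)\le1/4$. Hence

$$\Pr(q\text{ separates }j\text{ from }S)\ge\frac12\cdot\frac f2=\frac f4.\tag{18}$$

Now fix $q$, and let

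$$\boldsymbol\Sigma_S=\mathbf I+\sum_{i\in S}\frac{w_i\rho_i}{p_i}\,\mathbf a_i\mathbf a_i^\top,$$

whose mean is $\boldsymbol\Sigma$. We use the matrix Chernoff bound [25, Theorem 1.1] in the following form. If independent positive semidefinite $M\times M$ matrices have norms at most $1/\alpha$ and expected sum $\mathbf I$, then their sum has an eigenvalue below $1/2$ with probability at most $Me^{-\alpha/8}$.

Apply this to $\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_S\boldsymbol\Sigma^{-1/2}$. A term with $p_i<1$ has norm at most $\rho_id_i/\alpha\le1/\alpha$. The other terms are deterministic and can be split into pieces of norm at most $1/\alpha$. Except with probability $f/8$, we therefore have $\boldsymbol\Sigma_S\succeq\boldsymbol\Sigma/2$, and then

$$\mathrm{dist}(j,S)^2\le\mathbf a_j^\top\boldsymbol\Sigma_S^{-1}\mathbf a_j\le2d_j.\tag{19}$$

The first inequality holds because $\boldsymbol\Sigma_S$ acts as the identity on the orthogonal complement of the span of $\mathbf A(S)$.

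By (18) and (19), with conditional probability at least $f/8$ we have $U_t\ge m_{qj}^2d_j\ge\nu/2\ge\tau$. Proposition 1 gives $\Pr(T\not\subseteq L)\le8\beta/f=1/4$.

*2) Pruning is correct.* Suppose that $T\subseteq L$. Given the node and its signs, $\xi_j$ is Gaussian with variance one and mean $\mathbf x(j)\,\mathrm{dist}(j,L\setminus\{j\})$. The node therefore votes for $j$ with probability

$$1-3^{-1/2}\exp\big(-m_j^2\,\mathrm{dist}(j,L\setminus\{j\})^2/3\big).$$

For $j\notin T$, this equals $p_0=1-3^{-1/2}$. For $j\in T$, it is always at least $p_0$, and it is at least $p_0+\min(1,\nu)/8$ at a node that separates $j$ from $L\setminus\{j\}$. That set has at most $k$ elements. Given the past, the next node thus votes for $j$ with probability at least $p_0+\zeta$.

By the Azuma–Hoeffding inequality, the probability that some count falls on the wrong side of $n'(p_0+\zeta/2)$ is at most $Ne^{-n'\zeta^2/2}\le1/12$. Each trial succeeds with conditional probability at least $2/3$, and we conclude as in Theorem 1. ■

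Table 1 collects the recovery guarantees. In the noiseless case, suppose that $M=2K$, that every $2K$ columns are independent and that all magnitudes on $T$ are positive. The argument of Corollary 1 then shows that, for fixed $\delta$, GBIV needs only $O(K\ln N)$ nodes with $N$-bit messages.

Table 1 Sufficient numbers of nodes, with $\Lambda=(N/\ell)\ln N\ln(1/\delta)/(\nu^2f^3)$.

| Algorithm | Separation | Size $k$ of competing sets | Least possible $M$ | Nodes |
|---|---|---|---|---|
| BIV | local | $K$ | $K+1$ | $O(\Lambda MK^4)$ |
| GBIV | local | $2K-1$ | $2K$ (if $N\ge2K$) | $O(\Lambda MK^2)$ |
| GBIV | joint | $\lceil48K\ln(8M/f)\rceil$ | $1$ | $O(\Lambda MK^2)$ |

## V. CONVERSE RESULTS

### *A. When the separation is local*

The value $k=K$ in Theorem 1 cannot be lowered. Give every node the $K\times2K$ dictionary $[\mathbf I\ \ \mathbf O]$, where $\mathbf O$ is a generic orthogonal matrix, so that every $K$ columns are independent. Let the active coefficients be independent standard Gaussians. For small $\sigma$, the network is locally $(K-1,1,1/2)$-resolving with probability tending to one as $Q$ grows. Yet the measurements have the same distribution whether $T$ is the first or the second half of the indices.

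### *B. When the separation is joint*

In a *one-pass protocol with $b$-bit messages*, each node speaks at most once and sends $b$ bits. A message may be any function of the node's data, all earlier messages, and shared or private randomness. The next speaker and the output are determined by the messages and the shared randomness. Computation is unrestricted.

***Theorem 4*** Fix an integer $D\ge8$, and let $N\to\infty$ with $K\le N^{1/5}$, where $D$ divides $K$ and $K$ divides $N$. Let

$$M=1,\qquad k=\lfloor(K/D)\ln N\rfloor,\qquad 2\le b\le N^{1/4},\qquad N^2\le Q\le N^{D/4}.$$

For every one-pass protocol with $b$-bit messages, there is a jointly $(k,1,1/N)$-resolving network on which the protocol recovers $T$ with probability $o(1)$.

***Proof*:** *1) Construction.* Split the indices into $P=ND/K$ blocks of size $K/D$. Choose a uniformly random set $I$ of $D$ blocks, and let $T$ be their union. Put $p=1-2^{-D/K}\ge1/(2K)$. A row of independent Bernoulli$(p)$ entries hits each block, meaning that it has a one there, independently with probability $1/2$.

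Each node independently receives such a row, conditioned on hitting an odd number of the blocks in $I$. Its magnitude is one at the first index of $T$ where the row has a one, and zero elsewhere. The signs are independent and uniform, and $\sigma=1$.

Fix $j\in T$ and $S\not\ni j$ with $|S|\le k$. A node separates $j$ from $S$ if its row equals one at $j$ and zero on the rest of $S\cup T$. For large $N$, this has probability at least

$$2p(1-p)^{k+K}\ge K^{-1}2^{-D}N^{-\ln2}\ge2/N.$$

By the Chernoff bound, the network fails to be jointly $(k,1,1/N)$-resolving with probability at most $K(N+1)^ke^{-Q/(4N)}=o(1)$.

*2) One message.* Let $\omega\in\{\pm1\}^P$ record the blocks that a row hits, with $-1$ denoting a hit. With respect to the uniform law, $\omega$ has density $1-\prod_{i\in I}\omega_i$. Given $\omega$, the law of the row and the measurement does not depend on $I$. Call a node *null* if its $\omega$ is uniform instead.

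Fix the history. Let $F_a(\omega)\in[0,1]$ be the probability of sending message $a$, and let $\pi_a$ be its mean for a null node. Under $I$, that message has probability $\pi_a-\widehat F_a(I)$, where $\widehat F_a$ denotes the Fourier–Walsh transform. The Bonami–Beckner inequality [26, Chapter 9] states that $\sum_J(s-1)^{|J|}\widehat F(J)^2\le\|F\|_s^2$ for $1\le s\le2$, with norms taken under the uniform law. Taking $s=b/(b-1)$ gives

$$\sum_{|I|=D}\widehat F_a(I)^2\le b^D\pi_a^{2-2/b}.$$

There are $2^b$ messages, so $\sum_a\pi_a^{1-1/b}\le2$ by Hölder's inequality. By Cauchy–Schwarz, the total variation distance between the two message laws, averaged over $I$, is at most

$$\frac12\sum_aE_I|\widehat F_a(I)|\le\left(b^D\Big/\binom PD\right)^{1/2}\le\Big(\frac{bK}N\Big)^{D/2}\le N^{-0.275D}.$$

*3) The transcript.* The nodes are identically distributed, so the choice of speaker is immaterial. Replace the speakers by null nodes one at a time, starting with the first. At each replacement the preceding history is independent of $I$, so the last bound applies. The whole transcript is therefore within average total variation distance $QN^{-0.275D}=o(1)$ of a transcript independent of $I$.

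The average probability of recovery is thus at most $\binom PD^{-1}+o(1)=o(1)$. Since the network is resolving with probability $1-o(1)$, the theorem follows. ■

For the same $M$, $\nu$ and $f$, Theorem 3 succeeds with $N^5$ nodes and messages shorter than $N^{1/4}$ bits when $k=\lceil48K\ln(8N)\rceil$ and $N$ is large. Theorem 4 with $D=20$ rules this out when $k=\lfloor K\ln N/20\rfloor$. In this regime, the size of the competing sets that must be excluded is therefore of order exactly $K\ln N$.

## VI. CONCLUSION

When the signs are uncorrelated and independent across nodes, polynomially many nodes can recover a common sparsity pattern in polynomial time under separation conditions alone. Local separation from $K$ columns suffices, which extends the MUSIC condition to nodes that share neither a dictionary nor their measurements. Joint separation suffices at the price of a logarithmic factor, which one-pass protocols with short messages cannot avoid in general. Prediction at nearly the known-support error requires no condition on the dictionaries.

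We do not claim that the numbers of nodes or the total communication are optimal. In particular, with ballots of $K$ indices our bounds on the number of nodes grow at least linearly with $N$. The analysis also uses fresh signs at every node and a known noise level, so it does not cover nodes that all observe the same signal. Reducing the number of nodes and allowing correlated sources remain open.
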